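# Latin Supercube Sampling Variance by Counting Coincidences

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Owen's bias and variance theorems for Latin supercube sampling (LSS). As in the original theorems, the number of groups of variables is fixed, and the rule for each group integrates $f$, and products of its ANOVA terms, with error uniformly $o(n^{-1/2})$. The original argument depends on an exact variance formula for randomized orthogonal arrays. We replace that formula, and the discrete ANOVA decomposition behind it, by a count of the grid points that agree with a given point in two positions. The conclusions and remainder terms are recovered in full. For randomized rules, the proof shows that the condition on products of ANOVA terms can be dropped.

## 1 Introduction

We wish to estimate

$$I=\int_{[0,1)^d}f(X)\,dX\qquad\text{by}\qquad \hat I=\hat I(f)=\frac1n\sum_{i=1}^n f(X_i),$$

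where $f$ is Borel measurable and square integrable. Latin supercube sampling, due to Owen [9], splits the variables into $k$ groups. Each group gets its own quasi-Monte Carlo (QMC) or randomized QMC (RQMC) rule, and the $k$ lists of points are shuffled independently before being joined.

The main results of [9] are its Theorems 1 and 2. They state that, for fixed $k$ and sufficiently accurate rules, only interactions between different groups contribute to the leading term of the variance. This article proves both theorems.

### 1.1 The idea

An LSS sample lies in a grid of $n^k$ points. Call the grid points with one index held fixed a *slice*. Subtracting functions of single groups from $f$ does not alter the variance due to shuffling, so we can make the sum over every slice zero.

Given one sample point, a second one is uniform on what remains of the grid after the $k$ slices through the first are removed. The whole grid sums to zero, and so does each removed slice. Any covariance must therefore come from the places where the removed slices overlap. These make up a fraction $O(n^{-2})$ of the grid, which is too small to matter.

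### 1.2 Outline of this article

Sections 2 and 3 give the background and notation. Section 4 surveys earlier variance calculations and identifies what is borrowed from them. Section 5 contains the proofs, which use none of the surveyed results. Section 6 compares the old and new arguments.

## 2 Functional ANOVAs

For $u\subseteq\mathcal A=\{1,\dots,d\}$, the ANOVA terms $f_u$ are defined recursively by

$$\sum_{v\subseteq u}f_v(X)=\int f(X)\prod_{j\notin u}dX^j.\tag{1}$$

They sum to $f$ and are mutually orthogonal; see Efron and Stein [2]. Put $\sigma_u^2=\int f_u^2$ for $u\ne\emptyset$ and $\sigma^2_\emptyset=0$. Then $\sigma^2=\int(f-I)^2=\sum_u\sigma_u^2$. We need these facts only to express the theorems in their original notation.

The variance hypotheses in [9] involve pointwise values of the $f_u$. Accordingly, in statements about variance, the integrals in (1) are understood to exist at every point.

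## 3 Latin supercube sampling

### 3.1 The sample

Partition $\mathcal A$ into nonempty groups $\mathcal A_1,\dots,\mathcal A_k$. For group $r$ choose points $\mathcal X_1^r,\dots,\mathcal X_n^r\in[0,1)^{\mathcal A_r}$. The sample is

$$X_i=(\mathcal X^1_{\pi_1(i)},\dots,\mathcal X^k_{\pi_k(i)}),\qquad i=1,\dots,n,$$

where $\pi_1,\dots,\pi_k$ are independent uniform permutations of $1,\dots,n$. All limits are as $n\to\infty$ with $f$ and the partition fixed.

### 3.2 Two ways to average

Let $\mu_r$ be the operation of integrating over group $r$, and let $\nu_r$ be that of averaging over the $n$ points $\mathcal X_i^r$. Both hold the other variables fixed. For $S\subseteq\{1,\dots,k\}$, the operations $\mu_S$ and $\nu_S$ do the same over all groups in $S$. The subscript $-r$ means every group except $r$, and no subscript means every group. Thus $\mu f=I$, while $I_G=\nu f$ is the average of $f$ over the grid.

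Following [9], we measure the accuracy of the rules on a function $\phi$ by

$$\mathcal E_n^r(\phi)=\sup|\nu_r\phi-\mu_r\phi|,\qquad \mathcal E_n(\phi)=\sum_{r=1}^k\mathcal E_n^r(\phi),$$

where the supremum is over the variables outside group $r$.

### 3.3 Two residuals

Each way of averaging gives a residual of $f$:

$$g=f-\sum_{r=1}^k\mu_{-r}f+(k-1)\mu f,\qquad h=f-\sum_{r=1}^k\nu_{-r}f+(k-1)\nu f.\tag{2}$$

By (1), $g$ is the sum of those $f_u$ for which $u$ is not contained in any one group. Hence

$$\tau^2:=\mu(g^2)=\sigma^2-\sum_{r=1}^k\sum_{u\subseteq\mathcal A_r}\sigma_u^2.\tag{3}$$

Since $\nu_{-r}\nu_{-r}=\nu_{-r}$, and $\nu_{-r}\nu_{-s}=\nu$ for $s\neq r$, we also have

$$\nu_{-r}h=0,\qquad r=1,\dots,k.\tag{4}$$

That is, $h$ sums to zero on every slice of the grid.

## 4 Earlier variance calculations

Owen [9] identifies LSS with centered Latin hypercube sampling of a step function. He then applies the variance formula for randomized orthogonal arrays in [8], which corrects a formula of Patterson [10]. In the present setting the exact variance is

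$$\frac1n\sum_{|S|\ge2}\bigl(1-(1-n)^{1-|S|}\bigr)\tilde\sigma_S^2,\tag{5}$$

where the $\tilde\sigma^2_S$ come from a second ANOVA decomposition, taken on the grid. He bounds the coefficients, and then approximates the grid variance and each of its $k$ main effect variances by their continuous counterparts.

The quickest derivation of (5) that we know diagonalizes the joint law of two sample points in a tensor product basis. Later variance calculations for related designs, such as those of Hoshino and Takemura [6] and He [4], also proceed through exact formulas.

Closest to our Lemma 1 is Stein's [11] treatment of Latin hypercube sampling, which expands the joint density of two sample points according to the coordinates in which they share a stratum. The reduction to one such pair is in McKay, Beckman and Conover [7]. For $k=2$, the residual $h$ is the doubly centered array of Hoeffding [5].

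We center first, and then stop the inclusion–exclusion expansion after its linear term, as in the first Bonferroni inequality. Only the remainder survives, and we bound it by its row sums, as in Schur's test. Our Proposition 1 is the usual error bound for product rules. It is essentially Proposition 3 of [9], where it is traced to [1, 3].

## 5 Accuracy of LSS

### 5.1 Finite k, QMC

Here the points $\mathcal X_i^r$ are fixed, and only the permutations are random.

**Lemma 1** *If $h$ satisfies (4) and $n\ge2k$, then*

$$\bigl|nV_{\rm LSS}(\hat I(h))-\nu(h^2)\bigr|\le\frac{k^2}{n}\,\nu(h^2).$$

**Proof:** For $a,b\in\{1,\dots,n\}^k$, write $h_a=h(\mathcal X^1_{a_1},\dots,\mathcal X^k_{a_k})$, and let $N=N(a,b)$ be the number of positions $r$ with $a_r=b_r$. The index of one sample point is uniform, so $Eh(X_i)=\nu h=0$. The indices of two different sample points are uniform on the $n^k(n-1)^k$ pairs with $N=0$. Therefore

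$$nV_{\rm LSS}(\hat I(h))=\nu(h^2)+\frac{C}{n^k(n-1)^{k-1}},\qquad C=\sum_{a,b}1_{N=0}\,h_ah_b.\tag{6}$$

For each $a$, equation (4) gives

$$\sum_bh_b=0\qquad\text{and}\qquad\sum_bN(a,b)\,h_b=\sum_{r=1}^k\ \sum_{b:\,b_r=a_r}h_b=0.$$

So $C$ is unchanged if we replace $1_{N=0}$ by

$$W=1_{N=0}+N-1=\max(N-1,0).$$

Now $W$ is symmetric in $a$ and $b$, and $0\le W\le\binom N2$. Also $\sum_b\binom N2=\binom k2n^{k-2}$, because $n^{k-2}$ indices $b$ agree with $a$ in any two given positions. Using $|h_ah_b|\le(h_a^2+h_b^2)/2$,

$$|C|\le\sum_ah_a^2\sum_bW(a,b)\le n^k\nu(h^2)\binom k2n^{k-2}.$$

Substitute this in (6), and use $(1-1/n)^{k-1}\ge1-k/n\ge1/2$. ∎

**Proposition 1** *If $\mathcal E_n(\phi)<\infty$, then $|\nu_S\phi-\mu_S\phi|\le\mathcal E_n(\phi)$ wherever the integral $\mu_S\phi$ converges absolutely.*

**Proof:** Relabel so that $S=\{1,\dots,m\}$, and fix the variables in the other groups. Let $\phi_0=\phi$ and $\phi_r=\nu_r\phi_{r-1}$. The function $\phi_r-\mu_r\phi_{r-1}$ is an average of values of $\nu_r\phi-\mu_r\phi$, so it is bounded in absolute value by $\mathcal E_n^r(\phi)$. By Fubini's theorem and induction, each $\phi_r$ is integrable and $|\mu_S\phi_r-\mu_S\phi_{r-1}|\le\mathcal E_n^r(\phi)$. Sum over $r$, noting that $\mu_S\phi_m=\nu_S\phi$. ∎

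The next result is Theorem 1 of [9]. Its first hypothesis is printed there with superscript $k$, but is used there for every group.

**Theorem 1** *If $\mathcal E_n^r(f)=o(n^{-1/2})$ for each $r$, then*

$$E_{\rm LSS}(\hat I)=I+o(n^{-1/2}).\tag{7}$$

*If in addition $\mathcal E_n^r(f_uf_v)=o(n^{-1/2})$ for each $r$ and all $u,v\subseteq\mathcal A$, then*

$$V_{\rm LSS}(\hat I)=\frac1n\Bigl(\sigma^2-\sum_{r=1}^k\sum_{u\subseteq\mathcal A_r}\sigma_u^2+o(n^{-1/2})\Bigr).\tag{8}$$

**Proof:** We have $E_{\rm LSS}(\hat I)=\nu f$, so Proposition 1 gives (7).

By (2), $f-h$ is a sum of functions of single groups. Its sample mean does not depend on the permutations, and so $V_{\rm LSS}(\hat I)=V_{\rm LSS}(\hat I(h))$.

The difference $g-h$ is also a sum of functions of single groups, so (4) gives $\nu(h(g-h))=0$. Applying Proposition 1 to corresponding terms in (2) gives $|g-h|\le2k\,\mathcal E_n(f)$. Hence

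$$0\le\nu(g^2)-\nu(h^2)=\nu\bigl((g-h)^2\bigr)\le4k^2\mathcal E_n(f)^2.$$

Together with Lemma 1, this shows that for any point sets with $n\ge2k$,

$$\bigl|nV_{\rm LSS}(\hat I)-\nu(g^2)\bigr|\le\frac{k^2}{n}\,\nu(g^2)+4k^2\mathcal E_n(f)^2.\tag{9}$$

Finally, $g^2$ is a finite sum of products $f_uf_v$, so Proposition 1 gives $|\nu(g^2)-\tau^2|\le\mathcal E_n(g^2)=o(n^{-1/2})$. The right side of (9) is then $O(1/n)$, and (8) follows from (3). ∎

### 5.2 Finite k, RQMC

Now let the points $\mathcal X_i^r$ be random and independent of the permutations. The subscript RLSS refers to both sources of randomness.

**Theorem 2** *If each $X_i\sim U[0,1)^d$, then $E_{\rm RLSS}(\hat I)=I$. Suppose in addition that $\mathcal E_n(f)\le\delta_n$ with probability one, where $\delta_n$ is constant or random and $E(\delta_n^2)=o(n^{-1})$. Then*

$$V_{\rm RLSS}(\hat I)=\frac1n\Bigl(\sigma^2-\sum_{r=1}^k\sum_{u\subseteq\mathcal A_r}\sigma_u^2\Bigr)+o(n^{-1}).\tag{10}$$

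**Proof:** Uniformity of the $X_i$ gives $E_{\rm RLSS}(\hat I)=I$, and also $E\,\nu(g^2)=E\,g(X_1)^2=\tau^2$. Conditioning on the point sets,

$$V_{\rm RLSS}(\hat I)=E\,V_{\rm LSS}(\hat I)+V(I_G).$$

Taking expectations in (9) therefore gives, for $n\ge 2k$,

$$\Bigl|V_{\rm RLSS}(\hat I)-\frac{\tau^2}n-V(I_G)\Bigr|\le\frac{k^2\tau^2}{n^2}+\frac{4k^2E(\delta_n^2)}{n}.\tag{11}$$

By Proposition 1, $V(I_G)=E(I_G-I)^2\le E(\delta_n^2)=o(n^{-1})$. ∎

Taking constants $\delta_n=o(n^{-1/2})$ gives Theorem 2 of [9], without its hypothesis on the products $f_uf_v$. The formula there has a further term $n^{-1}o(n^{-1/2})$, which is absorbed in $o(n^{-1})$.

### 5.3 RQMC versus QMC hypotheses

The condition on products serves only to make $\nu(g^2)$ close to $\tau^2$. Randomization makes the two equal in expectation, so Theorem 2 can do without it. Theorem 1 cannot. Take $f(x,y)=(x-\frac12)(y-\frac12)$ with two groups, and put every point of both rules at $\frac12$. Then $\mathcal E_n(f)=0$ and the variance is zero, but $\tau^2=1/144$.

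For random points, the condition $\mathcal E_n^r(f)=o(n^{-1/2})$ in [9] is to be read as uniform over the randomization, since the proof there takes expectations of the error terms. An almost sure rate alone would not suffice.

To see this, take $d=k=1$ and $f(x)=x$, so that $\tau^2=0$, and let $T$ and $U$ be independent uniform variables. Use the points $(U+i/n)\bmod1$ when $T>n^{-1/2}$, and otherwise put all $n$ points at $U$. Each point is uniform, and almost surely the errors for $f$ and all $f_uf_v$ are $O(1/n)$. Yet the variance is at least $n^{-1/2}/12$.

## 6 Conclusions

Both variance theorems follow from the single inequality (9). Its proof needs no step function, orthogonal array formula, eigenbasis, or decomposition of the grid into $2^k$ ANOVA components. The overlap count in Lemma 1 takes the place of all of these. One comparison of the residuals $g$ and $h$ replaces the separate approximation of $k+1$ grid variances.

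The exact formula (5) remains more informative at finite $n$. It gives a version of Lemma 1 whose constant does not depend on $k$, whereas ours has the factor $k^2$ and requires $n\ge2k$. This costs nothing in Theorems 1 and 2, where $k$ is fixed.

The shorter argument also needs weaker hypotheses. Its last step shows that (8) holds as soon as $\mathcal E_n(f)=o(n^{-1/4})$ and $\mathcal E_n(g^2)=o(n^{-1/2})$. Under the hypotheses of Theorem 2, inequality (11) identifies the remainder in (10) as $V(I_G)+O(n^{-2})$.
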